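# Minimax-Optimal Neural Policy Mirror Descent on Low-Dimensional Manifolds without Coverage Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep policy gradient methods are applied to states with very many coordinates, and low intrinsic dimension is a natural reason why they can work. Xu et al. (2024) made this precise for neural policy mirror descent (NPMD) on a $d$-dimensional manifold in $\mathbb R^D$. Their bound is $\tilde O(|\mathcal A|^{\frac d{2\alpha}+2}H^{\frac{4d}\alpha+10}\epsilon^{-\frac d\alpha-2})$, where $H$ is the effective horizon and $\alpha\le1$ is the smoothness. It requires bounded distribution mismatch and concentrability. In this work, we give NPMD an exploration stage, which also builds the hidden layers of its convolutional networks, and a one-step critic. For every $\alpha>0$ and small $\epsilon$, the last iterate is $\epsilon$-optimal in expectation after
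$$\tilde O\big(|\mathcal A|\,H^{\frac{2d}\alpha+3}\,\epsilon^{-\frac d\alpha-2}\big)$$
transitions, with no coverage assumption. The method needs no description of the manifold and runs in time polynomial in its sample size and $D$. For $\alpha\le1$, its sample complexity is independent of $D$. A lower bound shows that all three exponents are optimal, even with coverage and a generative model.

## 1 Introduction

Policy-based deep reinforcement learning (RL) often takes images as states. Worst-case nonparametric bounds are exponential in the number of pixels $D$, although the images are usually generated by a few latent factors. Xu et al. (2024) therefore model the state space as a $d$-dimensional manifold with $d\ll D$. They show that neural policy mirror descent (NPMD) with convolutional neural networks (CNNs) has a sample complexity whose exponent involves $d$ in place of $D$.

Their theorem leaves exploration to the initial distribution. That distribution must dominate the visitation distribution of an optimal policy up to a factor $\kappa$, and the iterates must satisfy a concentrability bound $C_\nu$. Both coefficients can be infinite in a continuous state space, and Xu et al. pose their removal as an open problem. They also ask whether the exponent of $\epsilon$ is tight and whether smoothness $\alpha>1$ helps policy-based methods. They conjecture that the dependence on the number of actions can be made linear.

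We answer these questions for a modified method, which we call exploratory NPMD. It keeps the softmax CNN policy, the KL mirror step and the geometric step sizes. It changes how the data are collected and how the critic is fitted.

| Algorithm | Regularity | Coverage or access | Complexity |
|---|---|---|---|
| NPMD (Xu et al., 2024) | $\alpha\le1$, manifold | $\kappa,C_\nu<\infty$ | $\kappa^{\frac{2d}\alpha+5}C_\nu^{\frac d{2\alpha}+1}\lvert\mathcal A\rvert^{\frac d{2\alpha}+2}H^{\frac{4d}\alpha+10}\epsilon^{-\frac d\alpha-2}$ |
| Q-learning (Song and Sun, 2019; Sinclair et al., 2019) | Lipschitz $Q^\star$, episodic | none | $\lvert\mathcal A\rvert\,\mathrm{poly}(H)\,\epsilon^{-d-2}$ |
| MDVI (Kozuno et al., 2022) | tabular | generative model | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3\epsilon^{-2}$ |
| Exploratory NPMD (Theorem 7) | all $\alpha>0$, manifold | none | $\lvert\mathcal A\rvert H^{\frac{2d}\alpha+3}\epsilon^{-\frac d\alpha-2}$ |
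| Lower bound (Theorem 8) | all $\alpha>0$, manifold | $\kappa\le3$, $C_\nu\le60$, generative model | $\lvert\mathcal A\rvert H^{\frac{2d}\alpha+3}\epsilon^{-\frac d\alpha-2}$ |

*Table 1: Numbers of transitions for small $\epsilon$, without logarithms and regularity constants.*

Our contributions are the following.

1. We show that exploratory NPMD attains the rate in Table 1 from trajectories started at an arbitrary initial distribution (Theorem 7). For $\alpha\le1$, our assumptions follow from those of Xu et al. The bound removes $\kappa$, $C_\nu$ and $D$, is linear in $|\mathcal A|$, and more than halves the exponent of $H$.

2. We prove a matching lower bound on every compact smooth manifold (Theorem 8). In particular, the exponent of $\epsilon$ found by Xu et al. is optimal under their assumptions.

3. We construct a policy cover at a cost linear in the number of local regression problems (Theorem 5). This number grows like $\epsilon^{-d/\alpha}$, so a quadratic term that is harmless in a fixed finite model would change the exponent. The main new step controls outdated regression targets by a volume bound for decreasing sequences of positive polynomials (Lemma 11).

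### 1.1 Related Work

**Mirror descent in RL.** Our actor update is the policy mirror descent step (Lan, 2023) in the form used by Xu et al. (2024). Our critic target comes from mirror descent value iteration (MDVI; Geist et al., 2019; Vieillard et al., 2020). Kozuno et al. (2022) proved that MDVI is minimax optimal in tabular models. We take from them the averaging rate $1-H^{-2}$ and the strategy of refining a crude variance bound, which rests on the total variance argument of Azar et al. (2013). Optimal rates are also known for weighted MDVI in linear models (Kitamura et al., 2023) and for tabular finite-horizon natural policy gradient (Barua and Khodadadian, 2026). All of these optimality results use a generative model.

**Nonparametric RL.** Optimistic Q-learning attains the exponent $d+2$ in episodic Lipschitz problems (Song and Sun, 2019; Sinclair et al., 2019; Cao and Krishnamurthy, 2020). Zhao and Lai (2023) estimate $Q^\star$ with this exponent in discounted problems under uniform mixing, which our hard instances do not satisfy. For higher smoothness on Euclidean domains, Maran et al. (2024a) obtain the optimal exponent with a generative model. Maran et al. (2024b) use local polynomials online, with a larger exponent.

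**Exploration and policy covers.** Exploratory policy optimization is known for linear models (Agarwal et al., 2020; Liu et al., 2023), at a cost at least quadratic in the dimension. Our two-stage design follows tabular reward-agnostic exploration (Li et al., 2024; Ridel and Cohen, 2026), whose lower-order terms are superlinear in the number of states. We also borrow these devices:

- stopping at unknown states (Kearns and Singh, 2002);
- exploration values truncated at one (Zhang et al., 2021);
- first-order regret as a tool for exploration (Wagenmaker et al., 2022);
- geometrically growing stages (Zhang et al., 2020);
- regression weights that combine variance and leverage (Zhou and Gu, 2022);
- random-radius partitions (Calinescu et al., 2005).

### 1.2 Notation

We write $a\vee b$, $a\wedge b$ and $a_+$ for the maximum, minimum and positive part, and $\|v\|_A=\sqrt{v^\top Av}$. All functions are Borel measurable, and $f(\rho)=\int f\,d\rho$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ hides logarithms and constants depending on $d,\alpha$. For $\alpha>1$ only, it also hides a polynomial in $D$, which Theorem 7 makes explicit.

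### 1.3 Roadmap

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results, and Section 5 discusses their scope. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Markov Decision Process

A Markov decision process (MDP) consists of a state space $\mathcal S\subset\mathbb R^D$, a finite action set $\mathcal A$, a kernel $P$, a cost $c:\mathcal S\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in(0,1)$. Put
$$H=\lceil 1/(1-\gamma)\rceil\ge2,\qquad Pf(s,a)=\int f(s')\,P(ds'|s,a).$$
The expected discounted costs $V^\pi$ and $Q^\pi$ lie in $[0,H]$, and an optimal policy $\pi^\star$ attains $V^\star=\min_\pi V^\pi$. A policy is $\epsilon$-optimal if $V^\pi(\rho)-V^\star(\rho)\le\epsilon$, where $\rho$ is the initial distribution.

The agent may reset to a draw from $\rho$, or act at its current state and observe the cost and the next state. Each such operation counts as one sample.

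### 2.2 Hölder Functions on the State Space

For $\alpha>0$, let $\ell=\lceil\alpha\rceil-1$ and $p=\binom{D+\ell}{\ell}$. Let $\psi(y)\in\mathbb R^p$ list the monomials in $y\in\mathbb R^D$ of degree at most $\ell$, with the constant first. Thus $p=1$ when $\alpha\le1$.

**Definition (Hölder function).** A function $f:\mathcal S\to\mathbb R$ is $(L,\alpha)$-Hölder if every $z\in\mathcal S$ admits $\theta\in\mathbb R^p$ with $\|\theta\|_1\le L$ and
$$|f(s)-\langle\theta,\psi(s-z)\rangle|\le L\|s-z\|_2^\alpha\qquad\text{for all }s\in\mathcal S .$$

By Taylor's theorem, restrictions to $\mathcal S$ of the usual Hölder functions on $\mathbb R^D$ have this property.

### 2.3 Convolutional Neural Networks

We use the architecture of Xu et al. (2024). The input is padded with zero channels. Each layer maps $X\in\mathbb R^{D\times C}$ to $\mathrm{ReLU}(\mathcal W*X+\text{bias})$, where
$$(\mathcal W*X)_{k,j}=\sum_{i,l}\mathcal W_{j,i,l}X_{k+i-1,l}$$
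and rows beyond $D$ are zero. A linear output layer follows. We call the convolutional layers the *trunk*.

## 3 Exploratory Neural Policy Mirror Descent

The hyperparameters $\delta,h,\mu,m,n,\tau,K$ are fixed in Section 4.

### 3.1 Exploration

At every step the agent draws a fresh threshold $u\sim\mathrm{Unif}[0,1)$ and forms the marked state $x=(s,u)$. For a function $f$ of marked states, $Pf$ also averages over the next threshold.

Exploration selects centers $z_1,z_2,\dots$ among the visited states. Define
$$\chi_j(s)=1\wedge\big(2-2\|s-z_j\|_2^2/h^2\big)_+,\qquad j(x)=\min\{j:\chi_j(s)>u\},$$
with $j(x)=0$ if the set is empty. Given $s$, the index $j(x)$ equals $j\ge1$ with probability
$$\phi_j(s)=\max_{i\le j}\chi_i(s)-\max_{i<j}\chi_i(s),$$
where an empty maximum is zero. It equals $0$ with the remaining probability $\phi_0(s)$. For $j\ge1$, the function $\phi_j$ vanishes outside $\mathcal B_j=\{s\in\mathcal S:\|s-z_j\|_2\le h\}$. Appending a center never changes a nonzero value of $j(x)$.

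Each pair $(j,a)$ has features $\psi_j(s)=\psi(s-z_j)$ and a design matrix $\Lambda_{j,a}$, initially $\mu I$. These define an *uncertainty* and a *weight*:
$$r_{j,a}(s)=1\wedge\|\psi_j(s)\|^2_{\Lambda_{j,a}^{-1}},\qquad
\omega_{j,a}(s)=\frac{\mathbf 1\{r_{j,a}(s)\ge\delta\}}{m\big(1\vee\|\psi_j(s)\|^2_{\Lambda_{j,a}^{-1}}\big)}.\tag{1}$$
We set $r_{0,a}\equiv1$ and $r(x,a)=r_{j(x),a}(s)$.

Algorithm 2 in Appendix A runs $n$ episodes of length $\tau$ that seek out uncertainty. A visit to $(j,a)$ adds $\omega_{j,a}(s)\psi_j(s)\psi_j(s)^\top$ to $\Lambda_{j,a}$. The policy, centers and weights in force during each episode are stored. After exploration, the centers and matrices are frozen, and we put
$$\bar r(s,a)=\sum_{j\ge0}\phi_j(s)\,r_{j,a}(s).$$

### 3.2 Critic Update

For each action, a trunk $\hat\Phi_a$ approximates the feature map
$$\Phi_a(s)=\Big(\bar r(s,a),\ \big(\phi_j(s)(1-r_{j,a}(s))\psi_j(s)\big)_{j\ge1}\Big).$$
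The critic is the CNN
$$Q_w(s,a)=\big\langle(H,w_{1,a},w_{2,a},\dots),\hat\Phi_a(s)\big\rangle.$$
It charges the largest possible value $H$ where exploration has found too little data.

Iteration $k$ collects $n/H^2$ independent episodes. Each one reruns the policy of a uniformly chosen exploration episode. Using that episode's centers and weights, a transition $(x,a,s')$ with $j=j(x)\ge1$ is assigned to $(j,a)$ with weight $\tilde\omega=H^2\omega_{j,a}(s)$. Transitions with $j(x)=0$ are discarded.

Given the current value estimate $V_k$, the output layer solves
$$w_{k,j,a}=\arg\min_{w\in\mathbb R^p}\ \mu\|w\|_2^2+\sum_{\text{assigned to }(j,a)}\tilde\omega\,\Big(\langle w,\psi_j(s)\rangle-c(s,a)-\gamma\,\mathrm{clip}\,V_k(s')\Big)^2,\tag{2}$$
where clip is the projection onto $[-2H,2H]$. We write $Q_k=Q_{w_k}$.

### 3.3 Actor Update

Let $\beta=1-H^{-2}$. The temperatures are $\lambda_k=\beta^k$ and the step sizes are $\eta_k=(1-\beta)\beta^{-k-1}$. The actor $F_k$ is a CNN with the same trunks as the critic. It determines
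$$\pi_k(a|s)\propto e^{-F_k(s,a)/\lambda_k},\qquad W_k(s)=-\lambda_k\log\Big(\frac1{|\mathcal A|}\sum_ae^{-F_k(s,a)/\lambda_k}\Big).$$
Starting from $F_0=0$ and $V_0=0$, we update
$$F_{k+1}=\beta F_k+(1-\beta)Q_k,\qquad V_{k+1}=\frac{W_{k+1}-\beta W_k}{1-\beta}.\tag{3}$$
The first update averages two output layers, so it incurs no fitting error.

**Lemma 1.** *At each $s$, the problem*
$$\min_{\pi(\cdot|s)}\ \langle Q_k(s,\cdot),\pi(\cdot|s)\rangle+\eta_k^{-1}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_k(\cdot|s)\big)$$
*has minimizer $\pi_{k+1}(\cdot|s)$ and value $V_{k+1}(s)$. Moreover,*
$$\langle F_k,\pi_k\rangle\le W_k\le\min_aF_k+\lambda_k\log|\mathcal A|.$$

The proof is in Appendix B.

> **Algorithm 1: Exploratory NPMD**
> 1. Run Algorithm 2 and build the trunks of Theorem 4.
> 2. For $k=0,\dots,K-1$: collect a batch, fit the critic by (2), and update the actor by (3).
> 3. Output $\pi_K$.

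## 4 Main Results

We make two assumptions. Neither involves $\rho$.

**Assumption 1 (Intrinsic dimension).** There are $d,B,C_{\mathcal S}\ge1$ such that $\mathcal S\subset[-B,B]^D$ and, for every $h\in(0,1]$, any subset of $\mathcal S$ with pairwise distances exceeding $h/2$ has at most $C_{\mathcal S}h^{-d}$ points.

**Assumption 2 (Hölder MDP).** There are $\alpha>0$ and $L\ge1$ such that $c(\cdot,a)$ and $Pf(\cdot,a)$ are $(L,\alpha)$-Hölder for every action $a$ and every $f$ with $\|f\|_\infty\le1$.

**Lemma 2.** *Suppose, as in Xu et al. (2024), that $\mathcal S$ is a compact $d$-dimensional manifold of positive reach. Suppose also that $c$ and $P$ are Hölder continuous of order $\alpha\le1$ in geodesic distance, with constants $L_c$ and $L_P$, the latter in total variation. Then Assumptions 1 and 2 hold, with $C_{\mathcal S}$ and $L$ depending only on $d$, $L_c$, $L_P$, the reach and the area.*

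The proof is in Appendix E.

Fix an accuracy
$$0<\epsilon\le H^{-1}\wedge L^{1-\alpha}H^{2-\alpha}.\tag{4}$$
The second restriction is vacuous for $\alpha\le1$. With a sufficiently large absolute constant $c_0$, set
$$\begin{gathered}
\iota=\Big\lceil c_0\,p\,(1+d/\alpha)^2\log\frac{pLC_{\mathcal S}|\mathcal A|}\epsilon\Big\rceil,\qquad
\delta=\frac\epsilon{H^2\iota^7},\qquad h=(\delta/L)^{1/\alpha},\qquad \mu=\frac\delta{L^2},\\
J=\lfloor C_{\mathcal S}h^{-d}\rfloor,\qquad Z=J|\mathcal A|,\qquad \tau=H\iota,\qquad m=\Big\lceil\frac1{H\delta}\Big\rceil+H^5\iota^{13},\\
n=H^2\Big\lceil\frac{Zm}{H^3\delta}\Big\rceil,\qquad K_0=H^2\iota,\qquad K=4K_0+1.
\end{gathered}\tag{5}$$

These choices give $p\log(n\tau ZKpL/\delta)\lesssim\iota\,(\log c_0)/c_0$. Thus $\iota$ dominates any fixed multiple of this quantity, and $e^{-\iota/10}$ times any fixed polynomial in these parameters is at most $\delta$. We use both facts freely.

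They also give $\delta\le H^{-3}\iota^{-7}$ and $Lh\le1/H$. Hence every $(L,\alpha)$-Hölder $f$ has a vector $\theta$ with $\|\theta\|_2\le L$ such that
$$|f-\langle\theta,\psi_j\rangle|\le\delta\quad\text{and}\quad|f-f(z_j)|\le2/H\qquad\text{on }\mathcal B_j.\tag{6}$$
Theorems 3–7 use Assumptions 1–2 and (4)–(5).

### 4.1 Iteration Complexity

Consider the *stopped MDP*, which terminates at $(s,a)$ with probability $\bar r(s,a)$ and then pays $H$. Its cost and sub-stochastic kernel are
$$\tilde c=H\bar r+(1-\bar r)c,\qquad\tilde P=(1-\bar r)P.$$
Its value functions $\tilde V^\pi$ and $\tilde V^\star$ lie in $[0,H]$.

For bounded $g\ge0$ on $\mathcal S\times\mathcal A$, let $\mathcal Rg$ be the bounded solution of $f=\max_a(g+\gamma\tilde Pf)$. It is the largest expected discounted sum of $g$ in the stopped MDP, so $\mathcal R$ is monotone and sublinear. The function $\Upsilon=\mathcal R\bar r\in[0,1]$ is the largest discounted probability of stopping.

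Define the critic error and its running average by
$$\xi_k=Q_k-\tilde c-\gamma\tilde PV_k,\qquad E_k=(1-\beta)\sum_{l=0}^k\beta^{k-l}\xi_l.$$
We measure them against the function
$$b=H\delta+H\bar r+\delta(1-\bar r)\sigma^2,\qquad\text{where }\ \sigma^2(s,a)=\gamma^2\,\mathrm{Var}_{P(\cdot|s,a)}(\tilde V^\star).$$

**Theorem 3.**

*(a) If $\|\xi_l\|_\infty\le H^{-1/2}$ for all $l<k$, then $\|V_k\|_\infty\le2H$. If also $k>2K_0$, then $\|V_k-\tilde V^\star\|_\infty\le5\sqrt H$.*

*(b) Suppose that $\|\xi_k\|_\infty\le H^{-1/2}$ for all $k<K$, and that for some $C\ge1$,*
$$|\xi_k|\le CHb\quad\text{and}\quad|E_k|\le Cb\qquad\text{for }3K_0\le k<K.$$
*Then $V^{\pi_K}(\rho)-V^\star(\rho)\lesssim C\iota\,\big(H^2\delta+H\Upsilon(\rho)\big)$.*

The proof is in Appendix C. Each critic may be $H$ times less accurate than the running average, so each iteration needs only an $H^{-2}$ fraction of the data.

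### 4.2 Function Approximation on Hölder MDP with CNN

**Theorem 4.** *From the output of Algorithm 2, one can construct in polynomial time trunks $\hat\Phi_a$ with filter size at most $2$, depth $D+\tilde O(1)$ and $\tilde O(DJ)$ channels, such that every solution of (2) satisfies*
$$\Big|Q_k(s,a)-H\bar r(s,a)-\sum_{j\ge1}\phi_j(s)(1-r_{j,a}(s))\langle w_{k,j,a},\psi_j(s)\rangle\Big|\le\delta\tag{7}$$
*on $\mathcal S\times\mathcal A$. Here the hidden logarithms include $\log(BD)$.*

The proof is in Appendix E. No Lipschitz constraint is imposed on either network.

### 4.3 Sample Complexity

After exploration, no policy is likely to stop. This fact takes the place of the coverage assumptions.

**Theorem 5 (Exploration).** *Algorithm 2 creates at most $J$ centers, and $\mathbb E\,\Upsilon(\rho)\lesssim\iota^3H\delta$.*

**Theorem 6 (Critic error).** *With probability at least $1-2\delta$, the hypotheses of Theorem 3(b) hold with $C\lesssim\iota^2$.*

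Both proofs are in Appendix D. Together they give the main result.

**Theorem 7 (Total sample complexity).** *For every initial distribution $\rho$, Algorithm 1 returns a policy with $\mathbb E[V^{\pi_K}(\rho)-V^\star(\rho)]\le\epsilon$. The number of samples is at most an absolute constant times*
$$\iota^{\,22+\frac{7d}\alpha}\;C_{\mathcal S}\,|\mathcal A|\,\Big(\frac{LH^2}\epsilon\Big)^{\frac d\alpha}\Big(\frac{H^3}{\epsilon^2}+\frac{H^7}\epsilon\Big).$$
*If also $\epsilon\le H^{-4}$, this is*
$$\tilde O\big(C_{\mathcal S}L^{\frac d\alpha}\,|\mathcal A|\,(1-\gamma)^{-\frac{2d}\alpha-3}\,\epsilon^{-\frac d\alpha-2}\big).$$
*For $\alpha\le1$, the bound does not depend on $D$.*

*Proof.* The gap never exceeds $H$. By Theorems 3, 5 and 6, its expectation is
$$\lesssim\iota^3\big(H^2\delta+\iota^3H^2\delta\big)+H\delta\lesssim\epsilon/\iota,$$
which is at most $\epsilon$ for large $c_0$. The number of samples is
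$$\Big(n+\frac{Kn}{H^2}\Big)(\tau+1)\lesssim\frac{\iota^2Zm}\delta\lesssim\iota^2Z\Big(\frac1{H\delta^2}+\frac{H^5\iota^{13}}\delta\Big).$$
Substituting (5) gives the claim. ∎

For $\alpha\le1$, restriction (4) loses nothing against the earlier bound. If $H^{-1}<\epsilon\le H$, run the algorithm at accuracy $H^{-1}$. For fixed $L$ and $C_{\mathcal S}$, it uses $\tilde O(|\mathcal A|H^{\frac{3d}\alpha+8})$ samples, and $H^{\frac{3d}\alpha+8}\le H^{\frac{4d}\alpha+10}\epsilon^{-\frac d\alpha-2}$.

### 4.4 Lower Bound

Let $\nu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$ be the visitation distribution of $\pi$ from $\rho$.

**Theorem 8.** *Let $\mathcal S$ be a compact smooth submanifold of dimension $d\ge1$, and let $\alpha>0$. There are $L_0,\epsilon_0,c_1>0$, depending only on $\mathcal S$ and $\alpha$, with the following property. For all $L\ge L_0$, $\epsilon\le\epsilon_0$, $\gamma\ge1/2$ and $|\mathcal A|\ge2$, there is a finite family of MDPs satisfying Assumption 2, with a common $\rho$, such that:*

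1. *$\rho$ has full support, $\nu^\pi\le3\rho$, and $\nu^\pi\le60\,\nu^{\pi'}$ for all policies $\pi,\pi'$.*
2. *Any algorithm with expected gap at most $\epsilon$ on every member uses, on some member, an expected number of samples at least*
$$c_1L^{\frac d\alpha}\,|\mathcal A|\,(1-\gamma)^{-\frac{2d}\alpha-3}\,\epsilon^{-\frac d\alpha-2}.$$
*This holds even if the algorithm may query arbitrary state-action pairs.*

*For $\alpha\le1$, the members also satisfy the regularity condition of Lemma 2 with $L_c,L_P\le L$.*

The proof is in Appendix F. Item 1 gives $\kappa\le3$ and $C_\nu\le60$.

## 5 Conclusion and Discussion

A form of NPMD attains the minimax sample complexity of discounted Hölder MDPs on manifolds, up to logarithms, from trajectories alone. We close with some remarks on the scope of this result.

**Tightness.** On a fixed manifold, Theorems 7 and 8 match in $\epsilon$, $1-\gamma$, $|\mathcal A|$ and $L$ when (4) holds and $\epsilon\le H^{-4}\wedge\epsilon_0$. We have not optimized this range or the logarithms.

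**Distribution mismatch and concentrability.** The upper bound uses neither condition, while the lower bound holds under both. In this range they therefore do not reduce the worst-case sample complexity.

**Dependence on the action space.** Xu et al. sum $L^2$ errors over actions, which forces a finer approximation as $|\mathcal A|$ grows. Our error bounds are pointwise, so $|\mathcal A|$ enters polynomially only through the number of regression problems.

**Computation and overparameterization.** Every fitting step is a ridge regression. The analysis uses the networks only through (3) and (7). Networks of any size may therefore be substituted, provided that the critic satisfies (7) and the actor is uniformly within $\delta/H^2$ of its target in (3). Indeed, $(F_{k+1}-\beta F_k)/(1-\beta)$ then satisfies (7) with error $2\delta$ and can play the role of $Q_k$.

**Limitations.** The algorithm takes $\alpha,d,L,B$ and $C_{\mathcal S}$ as inputs. Its trunks are constructed from data, and only its output layers are trained. We do not claim the same rate for the unmodified algorithm of Xu et al. or for end-to-end gradient descent. For $\alpha>1$, a polynomial dependence on $D$ remains through $p$.

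## Appendix A. Algorithms

Let $\vartheta=1/(\tau\iota^3)$, so that $\delta\le\vartheta$. Exploration maintains functions $U_t(x,a)\in[0,1]$, which are optimistic estimates of the probability of stopping between times $t$ and $\tau$. Write $U_t(x)=\max_aU_t(x,a)$.

Each triple $(t,j,a)$ with $0\le t<\tau$ and $1\le j\le J$ has a *regressor* with a *mass* $M$. To *restart* the regressor means to set
$$G\leftarrow\text{a frozen copy of }U_{t+1}(\cdot),\qquad\Gamma\leftarrow\mu I,\qquad y\leftarrow0,\qquad M^\circ\leftarrow M.$$
Each restart begins a *stage*. The confidence radius is $\mathrm{rad}=\iota+\vartheta\sqrt{M-M^\circ}$.

> **Algorithm 2: Exploration**
>
> Start with no centers, $U_t\equiv1$ for $t<\tau$, and $U_\tau\equiv0$. Give every regressor mass $1$ and restart it. For $e=1,\dots,n$:
>
> 1. Store the current centers, weights and greedy policy $a_t\in\arg\max_aU_t(x_t,a)$. Run this policy from $\rho$ to obtain $x_0,a_0,\dots,x_\tau$.
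> 2. For each $t<\tau$ with $j=j(x_t)\ge1$, put $a=a_t$ and $\psi=\psi_j(s_t)$. Add $\omega_{j,a}(s_t)\psi\psi^\top$ to $\Lambda_{j,a}$, using the stored weight. In regressor $(t,j,a)$, set
> $$\varrho=U_t(x_t)+\delta/\vartheta,\qquad\varpi=1/\big(\varrho\vee\|\psi\|_{\Gamma^{-1}}\big),$$
> $$\Gamma\leftarrow\Gamma+\varpi\psi\psi^\top,\qquad y\leftarrow y+\varpi\psi\,G(x_{t+1}),\qquad M\leftarrow M+\varrho.$$
> Restart the regressor if $M\ge(1+\vartheta)M^\circ$.
> 3. If $j(x_t)=0$ for some $t<\tau$, append the first such $s_t$ as a center.
> 4. For all $t<\tau$, all $a$ and all $x$ with $j=j(x)\ge1$, use regressor $(t,j,a)$ to set
> $$U_t(x,a)\leftarrow U_t(x,a)\wedge\Big[r(x,a)+\langle\Gamma^{-1}y,\psi_j(s)\rangle+\mathrm{rad}\,\|\psi_j(s)\|_{\Gamma^{-1}}+\delta\Big]_+.$$

Step 4 is carried out by storing its coefficients. Each value $U_t(x,a)$ is then a minimum of at most $n+1$ explicit expressions. Both $U_t$ and $r$ decrease pointwise over the episodes.

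## Appendix B. Proofs in Section 3

*Proof of Lemma 1.* By the Gibbs variational formula, the minimizer is proportional to $\pi_ke^{-\eta_kQ_k}$, and the value is $-\eta_k^{-1}\log\sum_a\pi_ke^{-\eta_kQ_k}$. By (3),
$$F_{k+1}/\lambda_{k+1}=F_k/\lambda_k+\eta_kQ_k.$$
So the minimizer is $\pi_{k+1}$, and the value is $\eta_k^{-1}(W_{k+1}/\lambda_{k+1}-W_k/\lambda_k)=V_{k+1}$.

The same formula shows that $W_k=\min_\pi\{\langle F_k,\pi\rangle+\lambda_k\mathrm{KL}(\pi\|\pi_0)\}$, with the minimum attained at $\pi_k$. Since $0\le\mathrm{KL}(\pi\|\pi_0)\le\log|\mathcal A|$, both inequalities follow. ∎

## Appendix C. Proofs for Iteration Complexity

### C.1 Supporting Lemma

**Lemma 9.** *The following hold pointwise.*

1. *$V^\pi\le\tilde V^\pi\le V^\pi+H\Upsilon$ for every $\pi$.*
2. *$\mathcal Rb\le4H^2\delta+H\Upsilon$.*
3. *$\mathcal R(\gamma\tilde P\Upsilon)\le\tau\Upsilon+\delta$.*

*Proof.* (1) Subtracting the Bellman equations shows that $\tilde V^\pi-V^\pi$ is the discounted sum of $\bar r\,(H-Q^\pi)\in[0,H\bar r]$ under $\pi$ in the stopped MDP.

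(2) Write $V=\tilde V^\star$. For every action, $V\le H\bar r+(1-\bar r)(1+\gamma PV)$. Convexity of the square and $\gamma PV\le H-1$ give
$$V^2\le H^2\bar r+(1-\bar r)(\gamma PV)^2+2H.$$
Hence
$$(1-\bar r)\sigma^2\le\gamma\tilde P(V^2)-V^2+H^2\bar r+2H.$$
Under any policy, the discounted sum of the first two terms telescopes to $-V^2\le0$. Therefore $\mathcal R((1-\bar r)\sigma^2)\le3H^2$. The claim follows from sublinearity and $\mathcal R1\le H$.

(3) The left side is the supremum over policies of $\sum_{t\ge1}\gamma^t\,\mathbb E[\Upsilon(s_t);\text{not stopped before }t]$. Since $\gamma\tilde P\Upsilon\le\Upsilon\le1$, the $t$-th term is at most $\Upsilon\wedge\gamma^t$. The sum is at most $\tau\Upsilon+H\gamma^\tau$, and $\gamma^\tau\le e^{-\iota}$. ∎

### C.2 Proof of Theorem 3

By (3), $W_k=(1-\beta)\sum_{l\le k}\beta^{k-l}V_l$. Averaging the identities $Q_l=\tilde c+\gamma\tilde PV_l+\xi_l$ gives
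$$F_{k+1}=(1-\beta^{k+1})\tilde c+\gamma\tilde PW_k+E_k.\tag{8}$$
Put $\varepsilon_*=e^{-\iota}(H+\log|\mathcal A|)$. Then $5H\varepsilon_*\le\delta$, and both $\beta^{K_0}$ and $\gamma^{K_0}$ are at most $e^{-\iota}$.

**Part (a).** If $\|V_l\|_\infty\le2H$ and $\|\xi_l\|_\infty\le1$, then $\|Q_l\|_\infty\le2H$, because $1+2\gamma H\le2H-1$. By Lemma 1, $V_{l+1}$ lies between $\min_aQ_l$ and $\max_aQ_l$. Induction bounds $\|V_l\|_\infty$, and hence $\|W_l\|_\infty$, by $2H$ for $l\le k$.

For $K_0\le l<k$, Lemma 1 and (8) give
$$\|W_{l+1}-\tilde V^\star\|_\infty\le\gamma\|W_l-\tilde V^\star\|_\infty+H^{-1/2}+\varepsilon_*.$$
Let $D_l=|W_{l+1}-W_l|$. Subtract consecutive instances of (8) and use $E_l-E_{l-1}=H^{-2}(\xi_l-E_{l-1})$. For the same $l$, we obtain
$$D_l\le\max_a\big\{\gamma\tilde PD_{l-1}+H^{-2}(|\xi_l|+|E_{l-1}|)\big\}+\varepsilon_*.\tag{9}$$
Iterating both inequalities shows that, for $2K_0\le l<k$,
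$$\|W_l-\tilde V^\star\|_\infty\le2\sqrt H,\qquad\|D_l\|_\infty\le3H^{-3/2}.$$
Since $V_{l+1}=W_l+H^2(W_{l+1}-W_l)$, part (a) follows.

**Part (b).** For $3K_0<l\le4K_0$, the error term inside the maximum in (9) is at most $2Cb/H$. Iterating (9) and applying Lemma 9(2) gives
$$D_{K-1}\le\frac{2C}H\,\mathcal Rb+\delta\lesssim C(H\delta+\Upsilon).$$
By (8), the Bellman residual $g=|F_K-\tilde c-\gamma\tilde PW_K|$ satisfies
$$g\le\varepsilon_*+\gamma\tilde PD_{K-1}+|E_{K-1}|\lesssim C\,(b+\gamma\tilde P\Upsilon).$$
Lemma 9 therefore gives $\mathcal Rg\lesssim C\iota(H^2\delta+H\Upsilon)$. By Lemma 1,
$$\langle\tilde c+\gamma\tilde PW_K-g,\pi_K\rangle\le W_K\le\langle\tilde c+\gamma\tilde PW_K+g,\pi^\star\rangle+\varepsilon_*.$$
Unrolling the two inequalities yields
$$\tilde V^{\pi_K}-\mathcal Rg\le W_K\le\tilde V^{\pi^\star}+\mathcal Rg+\delta.$$
By Lemma 9(1), $V^{\pi_K}-V^\star\le H\Upsilon+2\mathcal Rg+\delta$. Integrating against $\rho$ completes the proof. ∎

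## Appendix D. Proofs for Sample Complexity

### D.1 Standard Tools

Let $X_i$ be adapted, let $\mathbb E_i$ denote expectation given the past, and let $t>0$.

**(C1)** For martingale differences with $|X_i|\le1$, with probability at least $1-e^{-t}$ all partial sums satisfy $\sum X_i\le\sum\mathbb E_iX_i^2+t$.

**(C2)** For $X_i\in[0,1]$, each of the inequalities $\sum X_i\le2\sum\mathbb E_iX_i+t$ and $\sum\mathbb E_iX_i\le2\sum X_i+2t$ holds with probability at least $1-e^{-t}$.

These follow from Ville's inequality. For (C1), use $e^x\le1+x+x^2$ on $[-1,1]$. For (C2), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**(C3)** (Freedman, 1975) For martingale differences with $|X_i|\le R$ and fixed $v$,
$$\mathbb P\Big(\big|\textstyle\sum X_i\big|>\sqrt{2vt}+Rt,\ \ \sum\mathbb E_iX_i^2\le v\Big)\le2e^{-t}.$$

**(C4)** (A case of the matrix Bernstein inequality; Tropp, 2012) For independent $p\times p$ matrices with $0\preceq X_i\preceq RI$ and $\sum\mathbb EX_i\preceq I$, and for $t\le1$,
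$$\mathbb P\big(\|\textstyle\sum(X_i-\mathbb EX_i)\|>t\big)\le2p\,e^{-t^2/(3R)}.$$

Next, consider ridge regression with weights $\omega_i$, matrix $\Gamma=\mu I+\sum\omega_i\psi_i\psi_i^\top$ and labels $\langle\theta,\psi_i\rangle+\Delta_i+\zeta_i$. By the normal equations and Cauchy–Schwarz, its solution satisfies
$$\Big\|\hat\theta-\theta-\Gamma^{-1}\sum\omega_i\psi_i\zeta_i\Big\|_\Gamma\le\sqrt\mu\,\|\theta\|_2+\max_i|\Delta_i|\sqrt{\textstyle\sum\omega_i}.\tag{10}$$

Every design matrix below lies between $\mu I$ and $(1+np/\delta)I$. Fix a net $\mathcal N$ of the Euclidean ball of radius $\mu^{-1/2}$ in $\mathbb R^p$, at resolution $\frac18(1+np/\delta)^{-1/2}$, with $|\mathcal N|\le e^{\iota/10}$. Rounding to $\mathcal N$ moves a vector by at most $1/8$ in the norm of any of these matrices.

### D.2 Supporting Lemmas for Exploration

**Lemma 10.** *With probability at least $1-\delta$, at every execution of Step 4, every regressor $(t,j,a)$ whose center exists satisfies*
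$$|\langle\Gamma^{-1}y,\psi_j(s)\rangle-PG(s,a)|\le\mathrm{rad}\,\|\psi_j(s)\|_{\Gamma^{-1}}+\delta\qquad\text{on }\mathcal B_j.\tag{11}$$
*On this event, $U_t(x,a)\ge PG(s,a)$ at all times whenever $j(x)=j$.*

*Proof.* Fix a regressor, a stage index and $v\in\mathcal N$. At each visit in the stage, let $\zeta=G(x_{t+1})-PG(s_t,a)$ and
$$X=\varpi\langle v,\psi\rangle\,\zeta\;\mathbf 1\{\|v\|_\Gamma\le1,\ \varrho\ge PG(s_t,a)\},$$
with $\Gamma$ taken before the update. These are martingale differences. Since $\varpi\|\psi\|_{\Gamma^{-1}}\le1$, we have $|X|\le1$. Since $\mathrm{Var}\,\zeta\le PG$ and $\varpi\le1/\varrho$, their conditional variances are at most $\varpi\langle v,\psi\rangle^2$. Apply (C1) with parameter $\iota/5$, and take a union bound over regressors, stages and $\mathcal N$. The failure probability is at most $\delta$.

We argue by induction over episodes. Suppose that (11) has held so far. The targets $G$ decrease, so every bracket used in Step 4 is at least the current $PG$. Thus $U_t(x,a)\ge PG(s,a)$, and $\varrho\ge PG$ has held at every visit up to and including the current episode.

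Let $S=\sum\varpi\psi\zeta$ over the current stage. If $S\ne0$, scale $\Gamma^{-1}S$ to have $\Gamma$-norm $7/8$ and round it to $v\in\mathcal N$. Then $\|v\|_\Gamma\le1$, so all the indicators equal one, and
$$\tfrac34\|S\|_{\Gamma^{-1}}\le\langle v,S\rangle\le\|v\|_\Gamma^2+\iota/5.$$
Hence $\|S\|_{\Gamma^{-1}}\le\iota-1$.

Take $\theta$ from (6) for $PG(\cdot,a)$. Since $\varrho\ge\delta/\vartheta$, we have $\delta^2\varpi\le\vartheta^2\varrho$. The right side of (10) is therefore at most $1+\vartheta\sqrt{M-M^\circ}$. So $\|\Gamma^{-1}y-\theta\|_\Gamma\le\mathrm{rad}$, which gives (11). ∎

The next lemma limits how much a target can fall in relative terms, even if it falls at a different point in each stage. Its potential is the volume that underlies the universal barrier of Nesterov and Nemirovskii (1994).

**Lemma 11.** *Let $\mathcal Q$ be a vector space of bounded functions of dimension at most $p$. Suppose that $q_1\ge\dots\ge q_{I+1}$ belong to $\mathcal Q$ and take values in $[q_-,q_+]$, where $q_->0$. Then*
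$$\sum_{i=1}^I\ \sup_s\ \log\frac{q_i(s)}{q_{i+1}(s)}\le p\log\frac{q_+}{q_-}.$$

*Proof.* Let $\mathrm{ev}_s\in\mathcal Q^*$ be evaluation at $s$. Let $\mathcal K_i$ be the convex hull of $0$ and the points $\mathrm{ev}_s/q_i(s)$. Evaluations span $\mathcal Q^*$, so these bounded sets have positive volume. They satisfy
$$\mathcal K_1\subset\dots\subset\mathcal K_{I+1}\subset(q_+/q_-)\,\mathcal K_1.$$

The set $\mathcal K_i$ is a pyramid with apex $0$ and base in the hyperplane $\{y:y(q_i)=1\}$. Fix $s$ and let $t=q_i(s)/q_{i+1}(s)\ge1$. The point $y=\mathrm{ev}_s/q_{i+1}(s)\in\mathcal K_{i+1}$ has $y(q_i)=t$. The pyramid with apex $y$ over the same base lies in $\mathcal K_{i+1}$, on the other side of the hyperplane. Its volume is $(t-1)\,\mathrm{vol}\,\mathcal K_i$.

Hence $\mathrm{vol}\,\mathcal K_{i+1}\ge t\,\mathrm{vol}\,\mathcal K_i$. Take the supremum over $s$ and multiply over $i$. ∎

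### D.3 Proof of Theorem 5

A superscript $e$ marks the trajectory of episode $e$, or the value of a quantity at its start. Put $Y_t=\sum_eU^e_t(x^e_t)$.

**Step 1: Total uncertainty.** If $j(x)=0$, then $s$ is farther than $h/\sqrt2$ from every center. By Assumption 1 there are at most $J$ centers, so at most $J$ episodes contain such a step.

Fix $(j,a)$, and let $A_e$ be the increment of $\Lambda=\Lambda_{j,a}$ in episode $e$. By (1),
$$\mathrm{tr}\big((\Lambda^e)^{-1}A_e\big)=\frac1m\sum_{\text{visits in }e}r\,\mathbf 1\{r\ge\delta\}\le\frac\tau m\le1.\tag{12}$$
The quantity $\log\det\Lambda$ grows by at least half of this trace. Summing over all visits to $(j,a)$, we get
$$\sum r\,\mathbf 1\{r\ge\delta\}\le m\iota,\qquad\sum\omega\le\iota/\delta,\tag{13}$$
where the second bound uses $\omega\le r\,\mathbf 1\{r\ge\delta\}/(m\delta)$. It follows that
$$\sum_{e,t}r^e(x^e_t,a^e_t)\le\tau J+Zm\iota+n\tau\delta.\tag{14}$$

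**Step 2: Optimism.** In Steps 2–4, we work on the event of Lemma 10. Let $\Upsilon_\tau=0$ and
$$\Upsilon_t=\max_a\{\bar r+(1-\bar r)P\Upsilon_{t+1}\}\in[0,1].$$
Then $\Upsilon\le\Upsilon_0+\gamma^\tau$. We claim that $\int_0^1U^e_t((s,u))\,du\ge\Upsilon_t(s)$ for all $e$ and $t$.

Assume this at $t+1$. Every target at level $t$ then has $PG\ge P\Upsilon_{t+1}$. With $r$ the final uncertainty, (11) gives
$$U^e_t(x,a)\ge1\wedge\big(r(x,a)+P\Upsilon_{t+1}\big)\ge r(x,a)+(1-r(x,a))P\Upsilon_{t+1}.$$
Integrating over $u$ and maximizing over $a$ proves the claim at $t$. Allowing for the failure event, we obtain
$$\mathbb E\,\Upsilon(\rho)\le\mathbb EY_0/n+2\delta.\tag{15}$$

**Step 3: Confidence widths.** Fix a regressor with final mass $M$. Since $\varrho\le2$, we have $M\le1+2n$, so the number of stages is $I\le\iota/\vartheta$. Stage $i$ gains mass $M_i\le\vartheta M+2$.

At a visit, put $\varkappa=1\wedge\varpi\|\psi\|_{\Gamma^{-1}}^2$. The log-determinant bound gives $\sum\varkappa\le\iota$ within each stage. Checking the two cases in the definition of $\varpi$ gives
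$$1\wedge\|\psi\|_{\Gamma^{-1}}\le\varkappa+\sqrt{\varrho\varkappa}.$$
By Cauchy–Schwarz and $2\iota\sqrt{M_i}\le\iota^2/\vartheta+\vartheta M_i$,
$$\sum_{\text{stage }i}1\wedge2\,\mathrm{rad}\|\psi\|_{\Gamma^{-1}}\le2\big(\iota+\vartheta\sqrt{M_i}\big)\big(\iota+\sqrt{\iota M_i}\big)\le4\iota\vartheta M_i+\frac{4\iota^3}\vartheta.$$
The total over all stages is at most $4\iota\vartheta M+4\iota^4/\vartheta^2$.

**Step 4: Outdated targets.** Let $G_1\ge\dots\ge G_I$ be the targets of this regressor, and put $G_{I+1}=0$. At a visit in stage $i$ we have $U^e_{t+1}\ge G_{i+1}$.

Let $q_i$ be the polynomial from (6) for $PG_i(\cdot,a)$, plus the constant $2\delta(I+2-i)$. On $\mathcal B_j$,
$$0\le PG_i-PG_{i+1}\le q_i-q_{i+1},\qquad\delta\le q_i\le PG_i+5\iota\delta/\vartheta\le6\iota.$$
By Lemma 10, $q_i(s^e_t)\le5\iota\varrho$ at each visit in stage $i$.

Let $\Delta_i=\sup_{\mathcal B_j}\log(q_i/q_{i+1})$, so that $q_i-q_{i+1}\le\Delta_iq_i$. Lemma 11 gives $\sum_i\Delta_i\le p\log(6\iota/\delta)\le\iota/5$. Hence
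$$\sum_{\text{visits}}\big(PG-PU^e_{t+1}\big)(s^e_t,a)\le5\iota\sum_i\Delta_iM_i\le\iota^2(\vartheta M+2).$$

**Step 5: Recursion.** At a step with $j(x^e_t)\ge1$, the update of $U_t$ and (11) give
$$U^e_t(x^e_t)\le r^e(x^e_t,a^e_t)+PG(s^e_t,a^e_t)+2\delta+\big(1\wedge2\,\mathrm{rad}\|\psi\|_{\Gamma^{-1}}\big).$$
At a step with $j(x^e_t)=0$, we have $U^e_t\le1=r^e$.

The masses at level $t$ sum to at most $Z+Y_t+n\delta/\vartheta$, and $(\iota^2+4\iota)\vartheta\le2\iota^2\vartheta\le1/(2\tau)$. Steps 3 and 4 therefore yield
$$\Big(1-\frac1{2\tau}\Big)Y_t\le\sum_er^e(x^e_t,a^e_t)+\sum_ePU^e_{t+1}(s^e_t,a^e_t)+3\iota^2n\delta+\frac{6Z\iota^4}{\vartheta^2}.$$
The second sum has expectation $\mathbb EY_{t+1}$. The right side is always nonnegative, so the failure event of Lemma 10 adds at most $n\delta$ when we take expectations.

Unroll the recursion, using $Y_\tau=0$, $(1-\frac1{2\tau})^{\tau}\ge\frac12$ and (14). Since $\tau\iota^4/\vartheta^2=H^3\iota^{13}\le m$ and $Zm\le nH\delta$, we obtain
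$$\mathbb EY_0\lesssim\iota Zm+\iota^2n\tau\delta\lesssim\iota^3nH\delta.$$
Now apply (15). ∎

### D.4 Proof of Theorem 6

Fix $(j,a)$ and drop it from the notation. All probability statements include a union bound over pairs, coordinates and iterations.

**Step 1: Rerunning the episodes reproduces the design.** Let $\bar\Lambda=\mu I+\sum_e\mathbb E_eA_e$, where $\mathbb E_e$ conditions on the history before episode $e$. We show that with probability at least $1-\delta$,
$$\Lambda\preceq6\bar\Lambda,\qquad\bar\Lambda_{11}\le5\iota/\delta.\tag{16}$$

The first monomial is constant, so $(A_e)_{11}\in[0,1]$ is the total weight in episode $e$. The second inequality follows from (C2) and (13).

For the first, fix $v\in\mathcal N$. By (12), the variables
$$\frac m\tau\,v^\top A_ev\;\mathbf 1\{\|v\|_{\Lambda^e}\le1\}$$
lie in $[0,1]$. By (C2), every $v\in\mathcal N$ with $\|v\|_\Lambda\le1$ satisfies $\|v\|^2_\Lambda\le2\|v\|^2_{\bar\Lambda}+\tau\iota/m$.

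Given $v^*$ with $\|v^*\|_\Lambda=7/8$, round it to $v\in\mathcal N$. Then $\|v\|_\Lambda\in[3/4,1]$. Since $\tau\iota/m\le1/16$, we get $\|v\|_{\bar\Lambda}\ge1/2$, and so $\|v^*\|_{\bar\Lambda}\ge3/8$. This proves (16).

Condition on an exploration run that satisfies (16). The batch design $\hat\Lambda_k=\mu I+\sum\tilde\omega\psi\psi^\top$ has mean $\bar\Lambda$. By (1) and $\Lambda^e\preceq6\bar\Lambda$, every transition satisfies
$$\tilde\omega\le\frac{H^2}m,\qquad\tilde\omega\|\psi\|_{\bar\Lambda^{-1}}\le\frac{\sqrt6H^2}m,\qquad\tilde\omega\|\psi\|^2_{\bar\Lambda^{-1}}\le\frac{6H^2}m.\tag{17}$$
Apply (C4) to whole episodes, with $R=6H^2\tau/m$. With probability at least $1-\delta/2$,
$$\big\|\bar\Lambda^{-1/2}\hat\Lambda_k\bar\Lambda^{-1/2}-I\big\|\le1/H\qquad\text{for all }k<K.\tag{18}$$

**Step 2: Error decomposition.** The function $f_k=c+\gamma P(\mathrm{clip}\,V_k)$ is determined before batch $k$ and is $(3HL,\alpha)$-Hölder. By (6), it is within $3H\delta$ of some $\langle\theta_k,\psi_j\rangle$ on $\mathcal B_j$, with $\|\theta_k\|_2\le3HL$.

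Let $\zeta$ denote a label in (2) minus $f_k(s,a)$, and put
$$N_k=\bar\Lambda^{-1/2}\sum_{\text{batch }k}\tilde\omega\,\psi\,\zeta.$$
The total weight of the batch is at most $(\hat\Lambda_k)_{11}\le10\iota/\delta$. So (10) and (18) give
$$\big\|\bar\Lambda^{1/2}(w_k-\theta_k)-N_k\big\|_2\lesssim\|N_k\|_2/H+H\sqrt{\iota\delta}.\tag{19}$$

When $\|V_k\|_\infty\le2H$, clipping has no effect. Then (7) and $1-\bar r=\sum_{j\ge1}\phi_j(1-r_{j,a})$ give
$$\Big|\xi_k-\sum_{j\ge1}\phi_j(1-r_{j,a})\langle w_{k,j,a}-\theta_{k,j,a},\psi_j\rangle\Big|\le4H\delta.\tag{20}$$
A nonzero summand has $r_{j,a}(s)<1$. For such a summand, (16) gives
$$\|\psi_j(s)\|^2_{\bar\Lambda^{-1}}\le6\,r_{j,a}(s).\tag{21}$$

**Step 3: Noise.** Order the transitions by time. Each coordinate of $N_k$ is then a sum of martingale differences. By (17) and $|\zeta|\le4H$, they are bounded by $10H^3/m$.

Fix $\bar\sigma\ge1$. Suppose that (18) holds and that the conditional variances of the labels are at most $\bar\sigma^2$. Then the conditional variances of the differences sum to at most $2H^2\bar\sigma^2/m$. For the average
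$$\bar N_k=(1-\beta)\sum_{2K_0<l\le k}\beta^{k-l}N_l,$$
the corresponding bounds are $10H/m$ and $2\bar\sigma^2/m$.

By (C3) and $m\ge H^4$, outside an event of probability $\delta/2$ we have
$$\|N_k\|_2\le\iota^2H\bar\sigma/\sqrt m,\qquad\|\bar N_k\|_2\le\iota^2\bar\sigma/\sqrt m,\tag{22}$$
each whenever (18) and the variance bound hold for the batches involved. We use this for two values that are fixed by exploration:
$$\bar\sigma=2H\qquad\text{and}\qquad\bar\sigma=8\sigma_{j,a},\quad\text{where }\sigma_{j,a}^2=\sigma^2(z_j,a)+H.$$

**Step 4: Crude bound.** The choice $\bar\sigma=2H$ is always valid. By (19) and (22),
$$\|w_k-\theta_k\|_{\bar\Lambda}\lesssim\iota^2H^2/\sqrt m+H\sqrt{\iota\delta}\lesssim\iota^{-3}H^{-1/2}.$$
By (20) and (21), $\|V_k\|_\infty\le2H$ implies $\|\xi_k\|_\infty\le H^{-1/2}$. By Theorem 3(a) and induction, both bounds hold for all $k<K$. Moreover, $\|V_k-\tilde V^\star\|_\infty\le5\sqrt H$ for $k>2K_0$.

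**Step 5: Refined bound.** Apply the second part of (6) to $P\tilde V^\star/H$ and $P[(\tilde V^\star)^2]/H^2$. This gives $|\sigma^2(s,a)-\sigma^2(z_j,a)|\le6H$ on $\mathcal B_j$. For $k>2K_0$, a label therefore has conditional variance at most
$$2\sigma^2(s,a)+50H\le64\,\sigma_{j,a}^2,$$
so the second choice of $\bar\sigma$ is valid.

Let $\varsigma=\iota^2\sigma_{j,a}\sqrt{H\delta}$. Since $1/m\le H\delta$ and $\sigma_{j,a}\ge\sqrt H$, (19) and (22) give
$$\|w_k-\theta_k\|_{\bar\Lambda}\lesssim H\varsigma,\qquad\Big\|(1-\beta)\sum_{2K_0<l\le k}\beta^{k-l}(w_l-\theta_l)\Big\|_{\bar\Lambda}\lesssim\varsigma.$$
For $s\in\mathcal B_j$, the arithmetic-geometric mean inequality gives
$$\varsigma\sqrt{r_{j,a}(s)}\le\iota^2\big(Hr_{j,a}(s)+\delta\sigma^2(s,a)+7H\delta\big).$$

Insert these bounds and (21) into (20) and into its running average. For $k\ge3K_0$, the indices $l\le2K_0$ contribute at most $\beta^{K_0}\le\delta$ to $|E_k|$. We conclude that $|\xi_k|\lesssim\iota^2Hb$ and $|E_k|\lesssim\iota^2b$. ∎

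## Appendix E. Approximation Theory for CNN

### E.1 Proof of Lemma 2

Let $\omega_0$ be the reach. We use two facts from Niyogi et al. (2008, Lemma 5.3 and Proposition 6.3):

- A ball of radius $t\le\omega_0/4$ centered on $\mathcal S$ contains area at least $c_dt^d$, where $c_d>0$ depends only on $d$.
- If $\|s-z\|_2\le\omega_0/2$, the geodesic distance between $s$ and $z$ is at most $2\|s-z\|_2$.

The first fact, applied to disjoint balls of radius $(h\wedge\omega_0)/4$, gives Assumption 1.

For $\|f\|_\infty\le1$ and $\|s-z\|_2\le\omega_0/2$, the second fact gives
$$|Pf(s,a)-Pf(z,a)|\le4L_P\|s-z\|_2^\alpha.$$
For other pairs, the difference is at most $2\le2(1\vee2/\omega_0)\|s-z\|_2^\alpha$. The cost is handled in the same way. So Assumption 2 holds with $L=\max\{2,\,2L_c,\,4L_P,\,4/\omega_0\}$. ∎

### E.2 Proof of Theorem 4

The labels in (2) are bounded by $3H$, and the weights in a batch sum to at most $n\tau/m\le n$. Comparison with $w=0$ gives $\|w_{k,j,a}\|_2\le3H\sqrt{n/\mu}$. It therefore suffices to approximate each coordinate of $\Phi_a$ to accuracy
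$$\delta'=\frac{\delta}{H+3HJ\sqrt{pn/\mu}}.$$

**Step 1: Reduction to a feedforward network.** We embed a feedforward network in a CNN, in the manner of Oono and Suzuki (2019). The first layer adds $B$ to the input, which makes it nonnegative. Each of the next $D-1$ layers copies the existing channels and appends the last channel shifted by one position. This needs filter size $2$. The first row then holds all the numbers $s_i+B$, and filters of size one apply an arbitrary ReLU network to that row.

**Step 2: A circuit for $\Phi_a$.** The squared distances need $D$ products per center. The monomials and the quadratic form $\psi_j^\top\Lambda_{j,a}^{-1}\psi_j$ need $O(p(\ell+1))$ products per center.

Minima and maxima of two numbers are exact ReLU operations and are $1$-Lipschitz in the maximum norm. They yield $\chi_j$ and $r_{j,a}$. They also yield all the prefix maxima in $\phi_j$, in $\lceil\log_2J\rceil$ doubling rounds of width $O(J)$. Two further levels of products and a sum give $\Phi_a$. Any path in this circuit meets at most $\ell+3$ products.

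**Step 3: Products.** For $R\ge2$ and $\varepsilon\in(0,1)$, an explicit ReLU network with depth and size $O(\log(R/\varepsilon))$ approximates multiplication on $[-R,R]^2$ within $\varepsilon$ (Yarotsky, 2017, Proposition 3).

All values and coefficients in the circuit are bounded by a polynomial in $B,D,J,p,1/h,1/\mu$, whose degree depends only on $\ell$. The same is then true of the factor by which errors at the product gates are amplified. So accuracy $\delta'$ is reached with $\log(R/\varepsilon)=\tilde O(1)$, which gives the stated size. ∎

## Appendix F. Proof of the Lower Bound

We combine the slowly absorbing chains of Azar et al. (2013) with the bump construction for bandits with covariates (Rigollet and Zeevi, 2010). The testing step follows Auer et al. (2002). The symbols $h$, $J$ and $z_j$ are local to this appendix.

**Step 1: The family.** Fix distinct $z_0,z_*\in\mathcal S$. Fix a smooth compactly supported $\varphi:\mathbb R^D\to[0,1]$ that vanishes at $z_0$ and equals one on a ball $\mathcal B_*$ around $z_*$. Fix a smooth $\varphi_1:\mathbb R^D\to[0,1]$, supported in the open unit ball, with $\varphi_1(0)=1$. Put
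$$\Delta=2400(1-\gamma)^2\epsilon,\qquad h=(L_0\Delta/L)^{1/\alpha}.$$
For small $\epsilon_0$, we have $\Delta\le(1-\gamma)/2$ and $h\le1$. There are then points $z_1,\dots,z_J\in\mathcal S$ whose $h$-balls are disjoint and lie in $\mathcal B_*$, with $J\ge c_2h^{-d}$ for a constant $c_2>0$ depending on $\mathcal S$.

Let $\mu_0$ be the point mass at $z_0$, and let $\mu_1$ be uniform on $z_1,\dots,z_J$. Let $\rho$ be the average of $\mu_0$, $\mu_1$ and the normalized area measure. For $(a_1,\dots,a_J)\in\mathcal A^J$, define $c(s,a)=\varphi(s)$ and
$$P(\cdot|s,a)=g(s,a)\mu_1+(1-g(s,a))\mu_0,\qquad g(s,a)=\gamma\varphi(s)-\Delta\sum_j\mathbf 1\{a=a_j\}\,\varphi_1\Big(\frac{s-z_j}h\Big).$$

For $k\le\ell+1$, the derivatives of order $k$ of the bump term are $O((L/L_0)h^{\alpha-k})$. Its derivatives of order $\ell$ are therefore Hölder continuous of order $\alpha-\ell$, with constant $O(L/L_0)$. By Taylor's theorem, $g(\cdot,a)$ is $(O(L/L_0),\alpha)$-Hölder.

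We have $Pf=f(z_0)+g\cdot(f(\mu_1)-f(z_0))$, so Assumption 2 holds for large $L_0$. The total variation distance between two transition laws is the difference of the values of $g$. This gives the last claim of the theorem.

**Step 2: Coverage.** The state $z_0$ is absorbing and has zero cost. Every policy has $\nu^\pi=(1-\gamma)\rho+t_0\mu_0+t_1\mu_1$, where $t_0+t_1=\gamma$ and
$$t_0\ge\frac\gamma3,\qquad t_1\ge\frac{1-\gamma}3\sum_{t\ge1}\big(\gamma(\gamma-\Delta)\big)^t\ge\frac1{60}.$$
Here we used $\gamma(\gamma-\Delta)\ge\frac18$ and $1-\gamma(\gamma-\Delta)\le\frac52(1-\gamma)$. Item 1 follows.

**Step 3: Cost of a wrong action.** At $z_j$ the optimal action is $a_j$, and
$$V^\star(z_j)=\frac1{1-\gamma(\gamma-\Delta)}\ge\frac2{5(1-\gamma)}.$$
Any other action has $Q^\star-V^\star\ge\Delta/(5(1-\gamma))$ there. Hence
$$V^\pi(\rho)-V^\star(\rho)=\frac{\mathbb E_{\nu^\pi}\langle Q^\star-V^\star,\pi\rangle}{1-\gamma}\ge\frac{8\epsilon}J\sum_j\big(1-\pi(a_j|z_j)\big).$$
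Draw the $a_j$ independently and uniformly, and draw $\hat a_j$ from the output policy at $z_j$. An algorithm as in item 2 must satisfy
$$\frac1J\sum_j\mathbb P(\hat a_j=a_j)\ge\frac78.$$

**Step 4: Testing.** Suppose that the expected number of queries is at most $N>0$ on every member. Let $N_j$ count the queries in the $h$-ball around $z_j$, and put $T=8N/J$. Markov's inequality gives $\frac1J\sum_j\mathbb P(N_j>T)\le\frac18$.

Fix $j$ and all $a_i$ with $i\ne j$. Halt the algorithm without output if $N_j$ is about to exceed $T$. Let $\mathbb P_a$ be the law of its transcript when $a_j=a$, and let $\mathbb P_0$ be the law when bump $j$ is removed.

Only queries in this ball with action $a$ distinguish $\mathbb P_0$ from $\mathbb P_a$. In the ball we have $g\in[\frac14,\gamma]$, so each such query contributes at most
$$\frac{\Delta^2}{g(1-g)}\le\frac{4\Delta^2}{1-\gamma}$$
to the KL divergence. By the chain rule, $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4T\Delta^2/(1-\gamma)$. Pinsker's and Jensen's inequalities give
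$$\frac1{|\mathcal A|}\sum_a\mathbb P_a(\hat a_j=a)\le\frac12+\sqrt{\frac{2T\Delta^2}{|\mathcal A|(1-\gamma)}}.$$

Average over $j$ and the other $a_i$, and add the halting probability $\frac18$. By Step 3, the square root must be at least $\frac14$. Therefore
$$N\ge\frac{J|\mathcal A|(1-\gamma)}{256\,\Delta^2}.$$
Substituting $J$ and $\Delta$ proves Theorem 8. ∎
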